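\documentclass[11pt]{article}
\usepackage{times,amsmath,amsthm,amssymb,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{rem}{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\dep}{\mathrm{depth}}
\newcommand{\lay}{\mathrm{layer}}
\newcommand{\rk}{\mathrm{rank}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Tight Capacity Thresholds for Tree Embeddings\\
of Virtual Networks in the Hose Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Primal-dual algorithms for the online admission of virtual networks
(VNets) need an oracle that embeds a single request cheaply. For hose
traffic routed on a tree in a capacitated substrate, finding even a
feasible embedding is NP-hard. Even, Medina, Schaffrath and Schmid
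asked whether there is an efficient bicriteria oracle, which may exceed
both the optimal cost and the link capacities.

This article determines the capacity violation that such an oracle
needs. Assuming $\mathrm P\neq\mathrm{NP}$, the smallest violation
achievable in polynomial time for requests with $k$ terminals is
$(1+o(1))\,k/\ln k$. At violation $k/t$, where
$1\le t\le\ln k-4\ln\ln k$, the best cost ratio lies between
$(1-o(1))e^t$ and $O(t^2e^t)$. Virtualization lowers this barrier. If a
substrate node may host $q$ routers of the virtual tree, for a fixed
$q$, then violation $O(k^{1/q}\log^q k)$ is achievable, and violation
$k^{1/q-\varepsilon}$ is NP-hard for every $\varepsilon>0$. The cost
ratio in this case is $O(k^{1/q})$ if total ingress equals total
egress, and $O(k)$ otherwise. The oracles are deterministic and lead to
polynomial-time online algorithms that are $2$-competitive with
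augmented capacities.
\end{abstract}

\sloppy

\section{Introduction}

A provider of virtual networks (VNets) makes two decisions for every
request: whether to admit it, and where to reserve bandwidth for it in
the physical (substrate) network. Even, Medina, Schaffrath and
Schmid~\cite{EMSS} showed that the first decision reduces to the second
at a logarithmic loss. Their online algorithm maintains link prices and
calls an \emph{oracle} for a cheapest embedding under these prices. The
efficiency of the algorithm is therefore that of its oracle.

For a standard service model, hose traffic with tree routing, the
oracle of~\cite{EMSS} does not run in polynomial time. Their article
ends by asking for a polynomial-time \emph{bicriteria} oracle, which
returns a tree that is not much more expensive than the best feasible
tree and does not overload any link by much. We show how much overload
is necessary and sufficient, and how this amount depends on the number
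of virtual routers that a physical node may host.

\subsection{VNet Specification and Service Models}

\paragraph{Traffic}
A request in the \emph{hose model}~\cite{Duffield,FST} bounds the rates
at which each terminal sends and receives. The reservation has to carry
every traffic matrix that obeys these bounds. A request is
\emph{symmetric} if the two bounds agree at every terminal, and
\emph{balanced} if their totals agree.

\paragraph{Routing}
In ordinary \emph{tree routing}, the VNet is a subtree of the
substrate. In a virtualized substrate, a physical node can also run
several routers of the same VNet. The VNet is then still a tree, but
two of its branches may pass through one physical node without merging.
We call it a \emph{$q$-fold tree} if each physical node runs at most
$q$ of its routers. We always compare against ordinary trees that
respect the capacities.

\subsection{Previous Work}

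Without capacities, a cheapest hose tree can be approximated within a
constant factor~\cite{GKKRY,SK}. With capacities, deciding whether a
feasible tree exists is NP-hard~\cite{GKKRY,KRSY}. This leaves open the
possibility of a small capacity violation. The online algorithm
of~\cite{EMSS} builds on~\cite{AAP,BN}, and Even and Medina~\cite{EM}
extended it to oracles that violate capacities.

If one terminal receives all the traffic, a hose tree is a
\emph{confluent flow}. For uniform capacities, Chen et al.~\cite{Chen}
give logarithmic upper and lower bounds for minimizing congestion.
Shepherd, Vetta and Wilfong~\cite{SVW} obtain polylogarithmic
congestion in \emph{monotone} networks, where capacities never decrease
along an arc; see also Golin, Khodabande and Qin~\cite{GKQ}. For
general capacities, these two papers use layered copies of the network
to route a part of the demand confluently.

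The closest lower bound is due to Shepherd and Vetta~\cite{SV}. They
prove hardness $|E|^{1/2-\varepsilon}$ for \emph{strong} congestion,
where a demand may never use a resource whose capacity is smaller than
the demand. Capacity augmentation corresponds to their \emph{weak}
congestion, which has no such rule. Their bound does not carry over,
since the capacities in their instances are nearly uniform. We are not
aware of an earlier polynomial lower bound for weak congestion, or of
an $o(k)$ upper bound for $k$ terminals and general capacities.

\subsection{Our Contribution}

For ordinary trees, we locate the threshold for the capacity violation
at $k/\ln k$, including the leading constant. We also determine the
best cost ratio at violation $k/t$ up to a factor $O(t^2)$, for
$1\le t\le\ln k-4\ln\ln k$. For $q$-fold trees with fixed $q$, we show
that the optimal exponent of the violation is $1/q$. In particular, no
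constant number of virtual routers per node permits a polylogarithmic
violation. The lower bounds assume $\mathrm P\ne\mathrm{NP}$ and hold
for symmetric requests in undirected substrates.

All upper bounds come from one algorithm. Like~\cite{SVW,GKQ}, it
builds a tree in a layered network and folds the layers back onto the
substrate. Within a layer it uses the rounding theorem of~\cite{Chen}.
The new ingredients are a choice of layers adapted to the bandwidths of
the request, and a folding rule that controls both load and cost
without dropping a terminal.

The lower bound for ordinary trees chains copies of a two-path gadget
of the kind introduced by Guruswami et al.~\cite{GKRSY} and used
in~\cite{SV}. The chain forces the load of one branch to grow
geometrically. For $q$-fold trees, we combine this growth with nested
intervals, an idea taken from the machine minimization bound of Chuzhoy
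and Naor~\cite{CN}. Our use of lists of partial assignments is in the
spirit of Barto and Kozik~\cite{BK}.

\subsection{Article Organization}

Section~\ref{sec:problem} defines the problem, and
Section~\ref{sec:main} states the results. Section~\ref{sec:framework}
develops the generic oracle, which Section~\ref{sec:application}
instantiates and applies online. The lower bounds are proved in
Section~\ref{sec:lower}. Section~\ref{sec:discussion} lists the
remaining gaps.

\section{Problem Definition}\label{sec:problem}

The substrate is an undirected graph $G=(V,E)$ with $n$ vertices. Edge
$e$ has a rational capacity $c_e>0$ and a price $x_e\ge0$ per unit of
bandwidth. A request has a set $U\subseteq V$ of at most $k$ terminals,
where $k\ge2$, with nonnegative integer bounds $b_{in}(v)$ and
$b_{out}(v)$. The \emph{weight} of a terminal is
$d_v=b_{in}(v)+b_{out}(v)\ge1$. We extend such quantities to sets by
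summation, and write
\[
B=d(U),\qquad M=\min\{b_{in}(U),b_{out}(U)\}.
\]
We assume $M\ge1$. The request is balanced exactly when $B=2M$.

A \emph{$q$-fold tree} is a tree with a map into $G$ that takes edges
to edges and takes at most $q$ nodes to each vertex $v$. These nodes
are the \emph{copies} of $v$. Each terminal is assigned to one of its
copies. Suppose that a tree edge separates the terminals into $A$ and
$A'$. The largest hose traffic across it, which we call its
\emph{load}, is
\begin{equation}\label{eq:load}
\begin{split}
&\min\{b_{out}(A),b_{in}(A')\}+\min\{b_{in}(A),b_{out}(A')\}\\
&\qquad=\min\{d(A),d(A'),M\}.
\end{split}
\end{equation}
The equality follows by expanding the left side into a minimum of four
sums. The load of $e\in E$ is the total load of the tree edges mapped
to $e$. There are at most $2q-1$ of these, because they form a forest
on at most $2q$ nodes.

The \emph{cost} of the tree is $\sum_e x_e\,\mathrm{load}(e)$, and its
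\emph{congestion} is $\max_e\mathrm{load}(e)/c_e$. A \emph{feasible
tree} is a $1$-fold tree of congestion at most $1$. Let $\OPT$ be the
minimum cost of a feasible tree.

\begin{definition}
Let $\alpha,\mu\ge1$. A \emph{$q$-fold $(\alpha,\mu)$-oracle} is a
deterministic polynomial-time algorithm that either reports failure or
returns a $q$-fold tree of congestion at most $\mu$. If a feasible tree
exists, it must return a tree, of cost at most $\alpha\cdot\OPT$.
\end{definition}

In the online problem, permanent requests with benefits $b_j\ge1$
arrive one at a time, and the bound $k$ is known. Each request is
irrevocably rejected or embedded in full. As in~\cite{EMSS}, the
benchmark is the best fractional packing of feasible trees. An
algorithm is \emph{$(\sigma,\beta)$-competitive} if it earns a
$1/\sigma$ fraction of the benchmark and puts total load at most
$\beta c_e$ on each edge $e$.

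\section{The Main Result}\label{sec:main}

The first theorem answers the question of~\cite{EMSS}.

\begin{theorem}\label{thm:one}\leavevmode
\begin{enumerate}
\item[(i)] For all sufficiently large $k$ and every rational $t$ with
$1\le t\le\ln k-4\ln\ln k$, there is a $1$-fold
$(O(t^2e^t),\,k/t)$-oracle.
\item[(ii)] Fix $k\ge3$ and $\alpha,\mu\ge1$. Unless
$\mathrm P=\mathrm{NP}$, a $1$-fold $(\alpha,\mu)$-oracle for symmetric
requests with $k$ terminals exists only if
\[
\min\{\alpha,\mu\}\ge(1+1/\mu)^{k-2}.
\]
\end{enumerate}
\end{theorem}

Part~(ii) implies $(\mu+1)\ln\mu\ge k-2$, and hence
$\mu\ge(k-2)/\ln k-1$, whatever the cost ratio. Part~(i) attains
$\mu=(1+o(1))k/\ln k$. For $\mu=k/t$ with $t\le\ln k$, part~(ii) gives
$\alpha\ge(1-o(1))e^t$.

\begin{theorem}\label{thm:many}
Fix an integer $q\ge1$.
\begin{enumerate}
\item[(i)] There is a $q$-fold $(\alpha,O(k^{1/q}\log^qk))$-oracle,
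where $\alpha=O(k^{1/q})$ for balanced requests and $\alpha=O(k)$ in
general.
\item[(ii)] For every $0<\varepsilon<1/q$, it is NP-hard to distinguish
symmetric requests that have a feasible tree from those for which every
$q$-fold tree has congestion greater than $n^{1/q-\varepsilon}$. This
holds with integer bandwidths and capacities that are polynomial
in~$n$.
\end{enumerate}
\end{theorem}

Since a request has at most $n$ terminals, part~(ii) also excludes
violation $k^{1/q-\varepsilon}$. For the online problem, let
$C=\sum_ec_e$ and $L=\log_2(2+kC\max_jb_j)$.

\begin{theorem}\label{thm:online}
There are deterministic polynomial-time online algorithms that are
\begin{enumerate}
\item[(i)] $(2,O(Lk/\log k))$-competitive with ordinary trees, and
\item[(ii)] $(2,O(Lk^{1/q}\log^qk))$-competitive with $q$-fold trees,
for fixed $q$ and balanced requests.
\end{enumerate}
For fixed $q\ge1$ and $\varepsilon>0$, no such algorithm using $q$-fold
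trees is $(\sigma,n^{1/q-\varepsilon})$-competitive with a finite
$\sigma$ unless $\mathrm P=\mathrm{NP}$. This holds even for symmetric
requests and $L=O(\log n)$.
\end{theorem}

\section{A Framework for Tree Oracles}\label{sec:framework}

The oracle divides loads into ranges and treats each range as if its
capacities were uniform. Ranges whose indices agree modulo $q$ will
share a virtual router. A branch in one range must therefore be able to
absorb the terminals that lie $q$ or more ranges below it. Let
$F(\theta)$ be the total weight of the terminals with $d_v\le\theta$.

\begin{definition}
Let $\nu\ge1$ and $R\ge2$. A \emph{$(q,\nu,R)$-scale} is a sequence of
rationals $(\theta_j)_{j\in\mathbb Z}$ with $\theta_0=1/2$ such that,
for all $j$,
\[
2\le\theta_j/\theta_{j-1}\le R
\qquad\text{and}\qquad
F(\theta_{j-q})\le\nu\,\theta_{j-1}.
\]
\end{definition}

Fix such a scale. For $m\ge1$, let $\lev(m)$ be the index $j\ge1$ with
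$\theta_{j-1}<m\le\theta_j$, and put $J=\lev(B)=O(\log B)$.

\subsection{LP Formulation}\label{sec:lp}

No tree edge has load above $M$, so an edge of capacity at least
$M/\nu$ can carry any tree edge with congestion at most $\nu$. Set
$c'_e=\infty$ for these edges and $c'_e=c_e$ for the others. Let
$G_\infty$ be the subgraph of the edges with $c'_e=\infty$. Fix a root
$r\in V$.

\paragraph{Lengths}
We choose a set $K$ of edges to be paid for in advance. The
\emph{length} $w_e$ is $0$ on $K$ and $x_e$ elsewhere. For a balanced
request, $K=\emptyset$ and all terminals are called \emph{small}.
Otherwise, a terminal is \emph{large} if $d_v\ge M/\nu$, and small if
not. In this case we choose $K\subseteq E(G_\infty)$ to approximately
minimize
\begin{equation}\label{eq:rob}
M\,x(K)+\sum_{v\text{ large}}d_v\cdot\mathrm{dist}_{G_\infty,w}(v,r).
\end{equation}
This is the single-sink rent-or-buy problem, for which Swamy and
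Kumar~\cite{SK} give a deterministic polynomial-time
$O(1)$-approximation. Its connection to hose trees goes back
to~\cite{GKKRY}.

\paragraph{The layered network}
There is a node $(v,j)$ in layer $j$ for each $v\ne r$ and
$1\le j\le J$. There is one sink $r$, and $(r,j)$ denotes this sink for
every $j$. The arcs leaving a node $(u,j)$ with $u\neq r$ are
\begin{itemize}
\item $(u,j)\to(u,j')$ for $j'>j$, of length $0$;
\item $(u,j)\to(v,j')$ for $j'\ge j$, of length $w_{uv}$, whenever
$uv\in E$ and $c'_{uv}>\theta_{j-1}$.
\end{itemize}
A terminal $v\ne r$ supplies $d_v$ units at its \emph{source}
$(v,\lev(d_v))$. A terminal at $r$ needs no route and is ignored from
now on. The \emph{throughput} of a node is its supply plus its inflow.
The program $\mathrm{LP}(\kappa)$ asks for a minimum-cost flow of all
supplies to $r$, with arc lengths as costs, in which every node of
layer $j$ has throughput at most $\kappa\theta_j$.

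\begin{lemma}\label{lem:relax}
If a feasible tree exists, then for some root $r$ the program
$\mathrm{LP}(1)$ has value $\Gamma=O(1+k/\nu)\cdot\OPT$, and
$Mx(K)=O(\OPT)$. For balanced requests, $\Gamma\le\OPT$.
\end{lemma}

\begin{proof}
Let $T^*$ be an optimal feasible tree whose leaves are terminals.
Choose $r$ in $T^*$ so that every component of $T^*-r$ has weight at
most $B/2$. For $v\ne r$ in $T^*$, let $m_v$ be the weight of the
subtree of $v$, and let $e_v$ be its parent edge. By~\eqref{eq:load},
$e_v$ has load $\min\{m_v,M\}\le c_{e_v}$. It follows that
$m_v\le c'_{e_v}$.

In the unbalanced case, the paths of $T^*$ from the large terminals to
$r$ lie in $G_\infty$. The set $\{e_v:m_v\ge M\}$ thus shows that the
minimum of~\eqref{eq:rob} is at most $\OPT$. Hence both terms
of~\eqref{eq:rob} are $O(\OPT)$ for our $K$.

Route each large terminal up to layer $J$, and from there along a
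shortest path of $G_\infty$. Route each small terminal $v$ from its
source through the nodes $(u,\lev(m_u))$, where $u$ runs along the path
of $T^*$ from $v$ to $r$. The required arcs exist because
$c'_{e_u}\ge m_u$.

A node in layer $J$ has throughput at most $B\le\theta_J$. Consider
$(u,j)$ with $j<J$. If $j=\lev(m_u)$, only terminals from the subtree
of $u$ use this node. Otherwise it can be used only by $u$, as its
source. In both cases the throughput is at most $\theta_j$.

For a balanced request, $m_v\le B/2=M$, so the flow costs $\OPT$. In
the unbalanced case, the small terminals have total weight at most
$kM/\nu$. Their flow over $e_v$ is at most
$\min\{m_v,kM/\nu\}\le(1+k/\nu)\min\{m_v,M\}$. The flow of the large
terminals costs $O(\OPT)$.
\end{proof}

The next lemma is a standard use of dual prices under resource
augmentation. It allows the rounding step to ignore costs.

\begin{lemma}\label{lem:support}
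Suppose that $\mathrm{LP}(1)$ has value $\Gamma$, and let $f$ be
optimal for $\mathrm{LP}(2)$. Every routing of the supplies to $r$
along paths in the support of $f$ costs at most $2\Gamma$.
\end{lemma}

\begin{proof}
The dual of $\mathrm{LP}(\kappa)$ has potentials $\pi$ with $\pi(r)=0$
and node prices $y\ge0$. It requires $\pi(z)-\pi(z')\le w_a+y_z$ for
every arc $a=(z,z')$. It maximizes $\Pi-\kappa Y$, where
$\Pi=\sum_vd_v\,\pi(v,\lev(d_v))$ and $Y=\sum_z\theta_{\lay(z)}y_z$.

Take an optimal dual solution for $\kappa=2$. Its value $\Pi-2Y$ is
nonnegative, and weak duality for $\kappa=1$ gives $\Pi-Y\le\Gamma$.
Hence $\Pi=2(\Pi-Y)-(\Pi-2Y)\le2\Gamma$. By complementary slackness,
$\pi(z)-\pi(z')\ge w_a$ on the support of $f$. A path from $z$ to $r$
in the support therefore has length at most $\pi(z)$.
\end{proof}

\subsection{Generic Algorithm}

Algorithm~\ref{alg:oracle} has one more parameter $\eta\in(0,1]$. We
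write $H=2(1+\ln k)$.

\begin{algorithm}
For each root $r\in V$:
\begin{enumerate}
\item Compute $K$ and an optimal solution $f$ of $\mathrm{LP}(2)$. Skip
$r$ if either problem is infeasible.
\item Round $f$ to a tree $\widehat T$ in the layered network
(Lemma~\ref{lem:round}).
\item Fold $\widehat T$ into a $q$-fold tree (Lemma~\ref{lem:fold}).
\end{enumerate}
Return the cheapest tree found, or report failure if there is none.
\caption{The generic tree oracle.}\label{alg:oracle}
\end{algorithm}

\begin{theorem}\label{thm:generic}
Given an efficiently computable $(q,\nu,R)$-scale,
Algorithm~\ref{alg:oracle} is a $q$-fold $(\alpha,\mu)$-oracle with
\[
\mu=(2q-1)\bigl((1+\eta)\nu+R(2H)^q\bigr),\qquad
\alpha=O\bigl(q+(1+k/\nu)R/\eta\bigr).
\]
For balanced requests, $\alpha=10R/\eta$.
\end{theorem}

A flow is \emph{confluent} if each node sends all of its throughput
along one arc. We use the following theorem.

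\begin{fact}[Chen et al.~\cite{Chen}]\label{fact:chen}
Suppose that a flow in a directed graph routes given supplies to a set
of $s$ sinks, and that every node, sinks included, has throughput at
most $\Theta$. Then a confluent flow of these supplies to the sinks,
with throughput at most $(1+\ln s)\Theta$ everywhere, can be found in
deterministic polynomial time.
\end{fact}

\begin{lemma}\label{lem:round}
One can find in polynomial time a tree $\widehat T$ in the support of
$f$ that is directed towards $r$, contains all sources, and has the
following property. For each node $z$ in layer $j$, the terminals below
$z$ with $d_v>\theta_{j-q}$ have total weight at most
$(2H)^q\theta_j$.
\end{lemma}

\begin{proof}
We process the layers in the order $J,J-1,\dots,1$. Before layer $j$ is
processed, the arcs with tails in layers at most $j$ still carry $f$.
The flow in the higher layers follows a tree $T'$ directed towards $r$.
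Initially $T'=\{r\}$.

An \emph{exit} is an arc of the support from layer $j$ into $T'$. If
there are no exits, there is nothing to do. The exits carry at most
$F(\theta_j)\le k\theta_j$ units in total. Sort them by the position of
their heads in a preorder of $T'$. Cut their flow, in this order, into
at most $k$ groups of $\theta_j$ units each. The last group may be
smaller, and an exit may be split into parallel arcs. Redirect the arcs
of each group to a new sink.

Apply Fact~\ref{fact:chen}, with $\Theta=2\theta_j$, to the support of
$f$ in layer $j$ together with these sinks. Flow arriving from lower
layers counts as supply. Afterwards, each node of the layer and each
group carries at most $H\theta_j$. Restore the original heads of the
chosen exits, add the chosen arcs to $T'$, and forward the new exit
flow along $T'$. Every node of layer $j$ that is a source or receives
flow from a lower layer now belongs to $T'$.

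Consider a node $z$ in a higher layer, with throughput $\Lambda$ before
this step. The subtree of $z$ is an interval of the preorder. If
$\phi\le\Lambda$ units of exit flow entered this subtree, they belonged
to at most $\phi/\theta_j+2$ groups. The new throughput of $z$ is
therefore at most
\[
\Lambda-\phi+H(\phi+2\theta_j)\le H(\Lambda+2\theta_j).
\]

Now let $z$ lie in layer $i$. Its throughput is at most $H\theta_i$
when layer $i$ has been processed. Since $2\theta_j\le\theta_i$ for
$j<i$, each further layer multiplies this bound by at most $2H$. After
layer $\max\{1,i-q+1\}$, the throughput is at most $(2H)^q\theta_i$. At
that time all terminals with $d_v>\theta_{i-q}$ have their final
routes, which proves the bound.
\end{proof}

Delete the nodes of $\widehat T$ that have no terminal below them. We
next merge nodes that lie over the same vertex. Always keeping the node
in the highest layer could divert many terminals onto a long and
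lightly loaded branch. To avoid this, we first lower the layer index of
nodes that are far from the root.

\begin{lemma}\label{lem:fold}
Let $\widehat\Gamma$ be the cost of routing the supplies in
$\widehat T$. One can turn $\widehat T$ in polynomial time into a
$q$-fold tree rooted at $r$ such that
\begin{enumerate}
\item[(a)] the weight below each tree edge mapped to $e$ is at most
$\bigl((1+\eta)\nu+R(2H)^q\bigr)c'_e$;
\item[(b)] routing all terminal weights to the root costs at most
$(1+4R/\eta)\widehat\Gamma$ under the lengths $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\dep(z)$ be the length of the path from $z$ to $r$ in
$\widehat T$, and let $\delta_v$ be the depth of the source of terminal
$v$. Put $W(\xi)=d(\{v:\delta_v\ge\xi\})$, so that
$\int_0^\infty W(\xi)\,d\xi=\widehat\Gamma$. For $z\ne r$, define
\begin{align*}
\rk(z)&=\min\{j\in\mathbb Z:W(\dep(z))\le\eta\nu\theta_{j-1}\},\\
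\ell(z)&=\min\{\lay(z),\rk(z)\}.
\end{align*}
The rank exists because $W(\dep(z))\ge1$. We call $\ell(z)$ the
\emph{label} of $z$. Labels do not decrease towards the root.

\emph{Construction.}
Order the nodes by increasing label. Break ties by decreasing depth,
then by decreasing number of arcs to $r$, then arbitrarily. Put $r$
last. Every node precedes its parent in this order. Nodes over the same
vertex whose labels agree modulo $q$ form a \emph{class}, and $r$ is a
class by itself. The last node of a class is its \emph{representative}.

Identify each class with its representative, and keep only the outgoing
arc of the representative. Each remaining arc leads to a later
representative, so the result is a tree. Contracting the arcs between
copies of the same vertex gives a $q$-fold tree.

The new route of a terminal follows arcs of $\widehat T$, except that
at a non-representative it \emph{jumps} to the representative of the
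class. Labels do not decrease along this route. Define
\[
S_j=\{v:d_v\le\theta_{j-q}\}\ \cup\
\{v:W(\delta_v)\le\eta\nu\theta_{j-1}\}.
\]
These sets grow with $j$. The first part has weight at most
$\nu\theta_{j-1}$. The second part has weight at most $W(\delta_v)$ for
its shallowest member $v$. Hence
\begin{equation}\label{eq:special}
d(S_j)\le(1+\eta)\nu\theta_{j-1}.
\end{equation}

\emph{Claim. A terminal $v$ that has jumped and is at a node of label
$j$ belongs to $S_j$.}

It suffices to consider the first jump, from $z$ to $z'$, with
$j=\ell(z')$. The terminal lies below $z$ in $\widehat T$. If
$\rk(z)\le j$, then
$W(\delta_v)\le W(\dep(z))\le\eta\nu\theta_{j-1}$, and we are done.

So assume $\rk(z)>j$. Then $\lay(z)=\ell(z)\le j$. Suppose that
$\ell(z)=j$. The node $z'$ lies in a different layer from $z$, so
$\rk(z')=j$. The order gives $\dep(z')\le\dep(z)$, and thus
$\rk(z)\le\rk(z')=j$, a contradiction. As the two labels agree modulo
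$q$, we get $\lay(z)\le j-q$. Therefore $d_v\le\theta_{j-q}$, which
proves the claim.

\emph{Proof of (a).}
Consider a remaining arc over $e$ whose tail $z$ lies in layer $j$.
Since $\ell(z)\le j$, a terminal outside $S_j$ that uses this arc has
not jumped yet. It thus lies below $z$ in $\widehat T$, and its weight
exceeds $\theta_{j-q}$. By Lemma~\ref{lem:round}
and~\eqref{eq:special}, the arc carries at most
$(2H)^q\theta_j+(1+\eta)\nu\theta_{j-1}$. Now use
$c'_e>\theta_{j-1}\ge\theta_j/R$.

\emph{Proof of (b).}
The parts of the routes before the first jumps cost at most
$\widehat\Gamma$. For each label $j$ that occurs, let $D_j$ be the
largest depth of a node with that label. A jump between equal labels
does not increase the depth, and an arc decreases the depth by its
length. Hence, on any route, the arcs whose tails have label $j$ have
total length at most $D_j$. By the claim, the remaining parts of the
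routes cost at most
\[
\sum_jd(S_j)D_j
\le\frac{2R}{\eta}\sum_j\eta\nu\theta_{j-2}D_j
=\frac{2R}{\eta}\int_0^\infty
\sum_{j:\,D_j\ge\xi}\eta\nu\theta_{j-2}\,d\xi .
\]
A node of label $j$ has rank at least $j$. So $D_j\ge\xi$ implies
$\eta\nu\theta_{j-2}<W(D_j)\le W(\xi)$. Consecutive thresholds at least
double, so the integrand is at most $2W(\xi)$. The expression is
therefore at most $4R\widehat\Gamma/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
By~\eqref{eq:load}, the load of a tree edge is at most $M$ and at most
the weight below it. Consider a tree edge over $e$. If $c'_e=\infty$,
its load is at most $M\le\nu c_e$. Otherwise Lemma~\ref{lem:fold}(a)
applies. Summing over at most $2q-1$ tree edges bounds the congestion
by $\mu$, for every root that is not skipped.

Now take the root of Lemma~\ref{lem:relax}. The edges of $K$ cost at
most $(2q-1)Mx(K)$. By Lemmas~\ref{lem:support} and~\ref{lem:fold}(b),
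the other edges cost at most
$(1+4R/\eta)\cdot2\Gamma\le10R\Gamma/\eta$. Lemma~\ref{lem:relax} gives
both bounds on $\alpha$.
\end{proof}

\section{Application to VNet Service Models}\label{sec:application}

\subsection{Ordinary Trees: Proof of Theorem~\ref{thm:one}(i)}

We place the thresholds at values where the lighter terminals have
small total weight. Each terminal contributes exactly $1$ to the
integral
\[
\int_0^\infty\frac{F(\theta)}{\theta^2}\,d\theta
=\sum_{v\in U}\int_{d_v}^\infty\frac{d_v}{\theta^2}\,d\theta\le k .
\]
Hence every interval $[a,ae^{k/\nu}]$ with $a>0$ contains a point with
$F(\theta)\le\nu\theta$. Otherwise this interval alone would contribute
more than $k$.

Let $\theta_j=2^{j-1}$ for $j\le0$; here $F(\theta_j)=0$. For $j\ge1$,
let $\theta_j$ be the least $\theta\ge2\theta_{j-1}$ with
$F(\theta)\le\nu\theta$. This number is either $2\theta_{j-1}$ or one
of the at most $k$ positive values of $F/\nu$, so it is easy to
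compute. We obtain a $(1,\nu,2e^{k/\nu})$-scale.

Apply Theorem~\ref{thm:generic} with $\nu=k/(t+2)$ and $\eta=1/t$. Then
$R=2e^{t+2}$ and $\alpha=O(t^2e^t)$. Since $e^t\le k/\ln^4k$, we have
\[
\mu=\frac{(t+1)k}{t(t+2)}+O(e^t\log k)
=\frac kt-\frac{k}{t(t+2)}+O\Bigl(\frac{k}{\ln^3k}\Bigr)\le\frac kt
\]
for all sufficiently large $k$.\qed

\subsection{Several Routers per Node: Proof of
Theorem~\ref{thm:many}(i)}

Let $R=\nu=\lceil k^{1/q}\rceil$ and $\theta_j=R^j/2$. This is a
$(q,\nu,R)$-scale, because
$F(\theta_{j-q})\le k\theta_{j-q}\le R\theta_{j-1}$.
Theorem~\ref{thm:generic} with $\eta=1$ gives the stated bounds.\qed

\begin{rem}\label{rem:polylog}
For growing $q$, the factor $(2H)^q$ can be avoided by randomization.
In a monotone network with $n'$ nodes, a flow that respects the node
capacities can be replaced by a confluent flow with node congestion
$O(\log^8n')$, in polynomial time and with high
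probability~\cite[Theorem~16]{GKQ}. The support of $f$, with capacities
$2\theta_j$, is monotone, so this result can replace
Lemma~\ref{lem:round}. Take $q=\lceil\log_2k\rceil$, $R=\nu=2$ and
$\eta=1$. For balanced requests this gives cost ratio $20$ and
congestion $O(\log k\cdot\log^8(nJ))$.
\end{rem}

\subsection{Online Embeddings: Proof of Theorem~\ref{thm:online}}

We use the scheme of Even and Medina~\cite{EM}, and include the short
argument for completeness. Given an $(\alpha,\mu)$-oracle, let
$\lambda=\max\{\alpha,\mu\}$ and start with prices $x=0$. On request
$j$, call the oracle. Accept if it returns a tree of cost
$\gamma<\lambda b_j$. In that case, with $A_e$ denoting the loads of
the tree, set $z_j=b_j-\gamma/\lambda$ and multiply each $x_e+1/C$ by
$1+A_e/(\lambda c_e)$. Otherwise reject and set $z_j=0$.

Every feasible tree of request $j$ costs at least $\gamma/\lambda$ on
arrival, and prices only rise. Its final cost plus $z_j$ is therefore
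at least $b_j$. By weak duality, the benchmark is at most
$\sum_ec_ex_e+\sum_jz_j$. An acceptance increases this sum by
\[
\frac\gamma\lambda+\frac{\sum_eA_e}{\lambda C}+z_j\le1+b_j\le2b_j .
\]
So the algorithm earns at least half of the benchmark.

Since $1+a\ge2^a$ on $[0,1]$, an edge with accumulated load $\Lambda_e$
satisfies $1+Cx_e\ge2^{\Lambda_e/(\lambda c_e)}$. Loads are integers,
so $x_e<\lambda b_j$ just before an accepted request $j$ uses $e$. The
final congestion is thus at most
$\lambda\bigl(1+\log_2(1+\lambda C\max_jb_j)\bigr)$.

For~(i), use Theorem~\ref{thm:one}(i) with
$t=\lfloor(\ln k)/2\rfloor$, or Theorem~\ref{thm:many}(i) with $q=1$ if
$k$ is bounded. For~(ii), use Theorem~\ref{thm:many}(i).

For the lower bound, present one request of benefit $1$ from
Theorem~\ref{thm:many}(ii). If it has a feasible tree, an algorithm
with a finite ratio must embed it. The congestion of the output then
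distinguishes the two cases.\qed

\section{Lower Bounds}\label{sec:lower}

Both reductions have a terminal $r$ whose weight equals the total
weight of the other terminals. Weights are even integers, after scaling
weights and capacities by a common factor if necessary, and
$b_{in}(v)=b_{out}(v)=d_v/2$. We root every tree at the copy to which
$r$ is assigned. The \emph{mass} of a tree node is the weight of its
subtree, and its \emph{route} is its path to the root.
By~\eqref{eq:load}, the load of the parent edge of a node equals the
mass of the node.

\subsection{Ordinary Trees: Proof of Theorem~\ref{thm:one}(ii)}

\paragraph{The gadget}
Let $\varphi$ be a 3-CNF formula with $a$ variables and $h$ clauses.
Create vertices $g_0,\dots,g_h$ and $u_0,\dots,u_a$. For each literal
in clause $l$, create an \emph{occurrence} vertex and join it to
$g_{l-1}$ and $g_l$ by \emph{thick} edges. For variable $i$, create two
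paths of \emph{thin} edges from $u_{i-1}$ to $u_i$. One visits the
positive occurrences of the variable, and the other visits the negative
occurrences. Each also has one private inner vertex.

If $\varphi$ is satisfiable, there is a thick $g_0$--$g_h$ path through
true literals and a disjoint thin $u_0$--$u_a$ path through false
literals. Suppose that $\varphi$ is unsatisfiable. A thick $g_0$--$g_h$
path contains every $g_l$ and one occurrence from each clause. It must
then contain two complementary occurrences. Deleting its vertices
removes all thick edges and cuts both thin paths of some variable. So
the path separates $u_0$ from $u_a$ in the gadget.

\paragraph{The chain}
Fix a rational $\rho>1$ and let $m_i=(1+1/\rho)^i$. Take $k-2$ gadgets,
and identify the vertex $g_h$ of each with the vertex $g_0$ of the
next. Let $p_0$ be the vertex $g_0$ of the first gadget, and let $p_i$
be the vertex $g_h$ of gadget $i$.

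The terminal $v_0=p_0$ has weight $1$. For $1\le i\le k-2$, the
terminal $v_i$ is the vertex $u_0$ of gadget $i$, with weight
$d_i=m_{i-1}/\rho$. Thus $v_0,\dots,v_i$ have total weight $m_i$. Join
the vertex $u_a$ of gadget $i$ to $r$ by one more thin edge of that
gadget, and join $p_{k-2}$ to $r$ by a thick edge $e^*$. Thick edges
have capacity $1$, and the thin edges of gadget $i$ have capacity
$d_i$. The edge $e^*$ has price $1$, and all other prices are $0$.

If $\varphi$ is satisfiable, the disjoint paths in the gadgets give a
feasible tree of cost $1$.

Suppose that $\varphi$ is unsatisfiable, and consider a tree of
congestion less than $\rho$. We show by induction that the subtree of
$p_i$ contains $v_0,\dots,v_i$. This is clear for $i=0$. If it holds
for $i-1$, every edge on the route of $p_{i-1}$ has load at least
$m_{i-1}=\rho d_i$. This route therefore avoids the thin edges of
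gadgets $1,\dots,i$, and so it begins with a thick path through gadget
$i$ to $p_i$. By the separation property, the route of $v_i$ meets this
thick path. Hence $v_i$ also lies below $p_i$.

Finally, the route of $p_{k-2}$ can use no thin edge, so it uses $e^*$.
Both the cost and the congestion of the tree are at least
$(1+1/\rho)^{k-2}$.

If $\min\{\alpha,\mu\}<(1+1/\mu)^{k-2}$, choose a rational $\rho>\mu$
with $\min\{\alpha,\mu\}<(1+1/\rho)^{k-2}$. An $(\alpha,\mu)$-oracle
then returns a tree of cost at most $\alpha$ exactly when $\varphi$ is
satisfiable.\qed

\begin{rem}
A confluent flow to $r$ is a hose tree for the request in which every
other terminal only sends, and $r$ receives the total. The loads in the
reduction above are those of such a flow. Together with a binary search
on the scale of the capacities, Theorem~\ref{thm:one} thus shows that
minimum weak congestion for confluent flows with $k$ sources, in
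undirected graphs with edge capacities, has approximation threshold
$(1+o(1))k/\ln k$ unless $\mathrm P=\mathrm{NP}$.
\end{rem}

\subsection{Several Routers per Node: Proof of
Theorem~\ref{thm:many}(ii)}

With $q$ copies per vertex, a merge is forced only where $q+1$ branches
meet. We create such places by nesting intervals of a single path. At
each nesting depth, the load of a branch is made to grow in a constant
number of stages.

We reduce from a system $\Phi$ of binary constraints on a set $X$ of
variables. For a suitable fixed alphabet, it is NP-hard to distinguish
satisfiable systems from \emph{no-instances}, in which every assignment
satisfies less than a $1/q^2$ fraction of the
constraints~\cite{ALMSS,Raz}. We may assume that there is at least one
constraint, and that each constraint has a satisfying pair of values. A
no-instance has the following property.
\begin{quote}
(L) If every variable is given a list of at most $q$ values, then some
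constraint is satisfied by no pair from the lists of its two variables.
\end{quote}
Otherwise, a random choice from the lists would satisfy a $1/q^2$
fraction of the constraints in expectation.

\paragraph{Construction}
Let $Q$ be a large constant, the number of stages. Put $a_{q+1}=0$ and
$a_j=Qa_{j+1}+1$ for $j=q,\dots,0$. The integers $g\ge2$ and $N$ are
fixed below, and $\rho=g^Q$.

The substrate consists of $r$, the other terminals, and a path called
the \emph{line}. The edges of the line have capacity $B$. A
\emph{track} is a subpath of the line. It consists of two end vertices
and, between them, the disjoint \emph{segments} that the construction
places in it. Each track has a \emph{history}, which is a sequence of
partial assignments. A track \emph{admits} a partial assignment
$\sigma$ if $\sigma$ contradicts every member of its history.

A \emph{block} $(j,\cT,s)$ is built from a weight $s$ and a family
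$\cT$ of disjoint tracks whose histories have length $j$.
\begin{enumerate}
\item Consider each set $Y\subseteq X$ with $|Y|<a_j$, each constraint
on variables $y,y'$, and each pair of tracks $\tau,\tau'\in\cT$,
possibly equal. An \emph{option} is an assignment to $Y\cup\{y,y'\}$
that satisfies this constraint. If every option is admitted by $\tau$
or by $\tau'$, create a terminal $v$ of weight $s$.

\item For each option $\sigma$ of $v$, place a new segment in one of
$\tau,\tau'$ that admits $\sigma$. The segment is the concatenation
\[
u,\ \tau^-_Q,\dots,\tau^-_1,\ o,\ \tau^+_1,\dots,\tau^+_Q,
\]
where $u$ and the \emph{center} $o$ are vertices, and $\tau^\pm_p$ are
new tracks of \emph{stage} $p$. Their history is that of the host track
followed by $\sigma$. Add the edges $vo$ and $ur$, each of
capacity~$s$.

\item If $j<q$, do the following for $p=1,\dots,Q$. Let $\cT_p$ be the
family of all stage-$p$ tracks created in Step~2, and let
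$s_p=sg^{p-1}/\rho$. Build $N$ separate \emph{sub-blocks}
$(j+1,\cT_p,s_p)$.
\end{enumerate}
The instance is the block $(0,\{\tau_0\},2\rho^q)$, where $\tau_0$ is
the whole line and has an empty history. All weights are even integers.
Observe that $s_1\le\dots\le s_Q<s$, and that every edge outside the
line with an end in a stage-$p$ track has capacity at most $s_p$.

\paragraph{Size}
Steps~1 and~2 create $|\cT|^2\cdot|\Phi|^{O(1)}$ terminals and tracks,
and the recursion has constant depth. So there is a bound
$P=|\Phi|^{O(1)}$, independent of $g$ and $N$, on the number of
terminals and tracks that any one block creates in these steps. Take
$P\ge\max\{2,|\Phi|\}$, and set
\[
g=P^{q+1},\qquad N=2qPg\rho .
\]
There are $O((QN)^q)$ blocks, and hence
\[
n=O(P^{q+1}g^q\rho^q)=O\bigl(\rho^{\,q+(q+1)/Q}\bigr).
\]
This is polynomial in $|\Phi|$. For $Q$ and $|\Phi|$ large enough,
$\rho>n^{1/q-\varepsilon}$. We lengthen the line if needed so that
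$n\ge\rho$. Then all numbers are polynomial in $n$.

\paragraph{Satisfiable systems}
Fix a satisfying assignment. Each terminal chooses the option that
agrees with it, and uses the path $v,o,\dots,u,r$ through the
corresponding segment. Any two segments are disjoint or nested. If they
are nested, the option of the inner one contradicts the option of the
outer one. The chosen segments are therefore disjoint, and the paths
form a feasible tree.

\paragraph{No-instances}
Let $\Phi$ be a no-instance. Suppose, for a contradiction, that there
is a $q$-fold tree of congestion less than $\rho$. For every $s$, the
route of a node of mass at least $\rho s$ uses no edge of capacity at
most $s$.

Consider a block $(j,\cT,s)$. A family $\cA\subseteq\cT$
\emph{obstructs} this block if
\begin{itemize}
\item every vertex on a track of $\cA$ has at least $j$ copies of mass
at least $\rho s$, and
\item for every $Z\subseteq X$ with $|Z|\le a_j$, some track of $\cA$
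has a history in which every member assigns all variables of $Z$.
\end{itemize}
The \emph{terminals of the block} include those created in its
recursive calls. Such a terminal is \emph{trapped} on a track if its
route contains a node of mass at least $\rho s$ that lies over this
track.

\begin{lemma}\label{lem:trap}
If $\cA$ obstructs the block $(j,\cT,s)$, then the terminals of the
block that are trapped on tracks of $\cA$ have total weight at
least~$s$.
\end{lemma}

\begin{proof}
The proof is by downward induction on $j$.

\emph{Terminals confined to $\cA$.}
Fix $Y$ with $|Y|<a_j$. For each variable $y$, choose a track
$\tau_y\in\cA$ in whose history every member assigns $Y\cup\{y\}$. Give
$y$ the list of its values in this history. These lists have size at
most $j\le q$. By~(L), some constraint on $y,y'$ has no satisfying pair
in the lists. Every option for $Y$ and this constraint gives $y$ or
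$y'$ a value outside its list. It is therefore admitted by $\tau_y$ or
by $\tau_{y'}$.

Hence Step~1 created a terminal $v_Y$ all of whose segments lie in
tracks of $\cA$. In the history of each track of these segments, every
member assigns $Y$.

\emph{Base $j=q$.}
The route of $v_\emptyset$ enters the center of one of its segments.
All $q$ copies of that vertex have mass at least $\rho s$. So
$v_\emptyset$, which has weight $s$, is trapped.

\emph{Step $j<q$.}
Assume that the trapped weight is less than $s$. The \emph{own mass} of
a tree node is the weight of the terminals of the block in its subtree.
The assumption implies the following.
\begin{quote}
$(*)$ A node over a track of $\cA$ with own mass at least $s$ has mass
less than $\rho s$.
\end{quote}
For $1\le p\le Q+1$, the \emph{$p$-zone} of $v_Y$ consists of the
vertex $v_Y$, the centers of its segments, and the tracks of stage less
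than $p$ in these segments. We say that $v_Y$ \emph{reaches} $p$ if
some node over its $p$-zone has own mass at least $sg^{p-1}$.

Every $v_Y$ reaches $1$, as witnessed by the copy to which it is
assigned. No $v_Y$ reaches $Q+1$. Indeed, a witness would have own mass
at least $\rho s$. Over the line this contradicts $(*)$, and over the
vertex $v_Y$ it is impossible because all incident edges have capacity
$s$. So for each $Y$ we can choose $p(Y)\le Q$ such that $v_Y$ reaches
$p(Y)$ but not $p(Y)+1$.

There is a stage $p$ such that every set $Z$ with $|Z|\le a_{j+1}$ is
contained in some $Y$ with $p(Y)=p$. Otherwise, take a counterexample
$Z_p$ for each $p$. The union $Y=Z_1\cup\dots\cup Z_Q$ has size less
than $a_j$ and contains $Z_{p(Y)}$, a contradiction. Fix such a
stage~$p$.

\emph{The sub-blocks of stage $p$ are obstructed.}
Let $p(Y)=p$, and follow the route of a node that witnesses that $v_Y$
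reaches $p$. All nodes on this route have own mass at least
$sg^{p-1}=\rho s_p$. The route must leave the $(p+1)$-zone, and it
cannot use edges of capacity at most $s_p$. The only other edges that
leave this zone are the line edges at the outer ends of its stage-$p$
tracks. As the route starts in the $p$-zone, it visits every vertex of
some stage-$p$ track $\tau(Y)$ of $v_Y$.

By $(*)$, the nodes of the route over $\tau(Y)$ have mass less than
$\rho s$. They differ from the $j$ copies of mass at least $\rho s$
that each vertex of $\tau(Y)$ already has. Each such vertex thus has
$j+1$ copies of mass at least $\rho s_p$. By the choice of $p$, the
family $\cA'=\{\tau(Y):p(Y)=p\}$ obstructs each of the $N$ sub-blocks
$(j+1,\cT_p,s_p)$.

\emph{Some terminal reaches the next stage.}
By induction, each of these sub-blocks has weight at least $s_p$
trapped on tracks of $\cA'$. The sub-blocks have disjoint sets of
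terminals, and $|\cA'|\le P$. So weight at least $Ns_p/P$ is trapped on
a single track $\tau(Y)$.

The route of each of these terminals contains a node of mass at least
$\rho s_p$ over $\tau(Y)$. From there it can leave $\tau(Y)$ only along
the line. It therefore passes through one of the at most $2q$ copies of
the two end vertices of $\tau(Y)$. One of these copies has own mass at
least
\[
\frac{Ns_p}{2qP}=g\rho s_p=sg^p .
\]
This copy lies over the $(p+1)$-zone of $v_Y$. So $v_Y$ reaches $p+1$,
contrary to $p(Y)=p$.
\end{proof}

The family $\{\tau_0\}$ obstructs the top block, since $j=0$ and the
history of $\tau_0$ is empty. By Lemma~\ref{lem:trap}, some node over
the line has mass at least $\rho s$, where $s=2\rho^q$. Every edge that
leaves the line has capacity at most $s$, so the route of this node
cannot reach $r$. This contradiction shows that every $q$-fold tree has
congestion at least $\rho>n^{1/q-\varepsilon}$.\qed

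\section{Discussion}\label{sec:discussion}

For hose traffic on trees, the main obstacle to competitive embedding
is computational. With an exact oracle, logarithmic augmentation
suffices~\cite{EMSS}. In polynomial time, and assuming
$\mathrm P\ne\mathrm{NP}$, a single request can force augmentation
$(1-o(1))k/\ln k$. A fixed number $q$ of virtual routers per node
lowers the exponent to $1/q$. For balanced requests, logarithmically
many routers suffice for a randomized oracle with polylogarithmic
violation (Remark~\ref{rem:polylog}).

Several gaps remain. For $q\ge2$ we have determined the exponent of the
capacity violation, but not the best cost ratio. In particular, our
cost ratio for unbalanced requests is only $O(k)$. Our online bounds
multiply the loss of the oracle by $L$, and we do not know whether this
full product is necessary. Finally, the reductions do not produce
planar substrates, where better oracles may exist.

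\end{document}
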